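\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\1}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title{The autoregression bootstrap for kernel estimates\\ at and near a unit root}
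\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The autoregression bootstrap generates a pseudo-series from a kernel estimate of the regression function and from resampled residuals. Its consistency is known for models with a fixed rate of mean reversion. We determine what the procedure does for a real-valued nonlinear autoregression whose contraction constant $L$ is close to one. In a polynomial window around the critical order $1-L\asymp 1/n$, the bootstrap of the kernel estimate is consistent if and only if $n(1-L)\to\infty$, although the error of the pilot estimate is far larger than the true restoring force throughout this window. At the critical order, and for the random walk, the bootstrap series converges to a diffusion in a random environment given by the local time of the observed path. Skewed innovations add an explicit drift which has no counterpart in the data. The bootstrap of the self-normalized estimate is consistent on both sides of the threshold.\medskip\\
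\noindent{\bf Keywords:} Autoregression bootstrap; Diffusion in random environment; Kernel regression; Local time; Null recurrence; Unit root

\noindent{\bf MSC 2020:} Primary: 62M10, 62G09; Secondary: 60F17, 60J55, 60K37
\end{abstract}

\section{Introduction}
A model-based bootstrap is meant to reproduce the dynamics of a time series. In the first order model
\begin{align}\label{Eq:Model}
X_t=\Psi(X_{t-1})+\eps_t,
\end{align}
the autoregression bootstrap does so by running the recursion again, with a kernel estimate in place of $\Psi$ and with resampled residuals in place of the innovations. The main difficulty in its analysis is to show that the new series visits each part of the state space as often as the original one.

Franke, Kreiss and Mammen \cite{FKM} prove the consistency of this procedure for kernel estimates of geometrically ergodic real-valued series, and \cite{FKMN} establishes the ergodic properties of the bootstrap process. Krebs and Franke \cite{KF} treat functional series and unsmoothed residuals; see \cite{ZP} for the regression bootstrap in that model. They assume that $\Psi$ has a fixed Lipschitz constant $L<1$ and couple the two series, at the price of the error of the pilot estimate divided by $1-L$. Many series of prices, rates and levels revert to their mean slowly or not at all. This raises the question of how much contraction the method needs, and of what it generates when there is none.

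For linear models the answer is known. The bootstrap of the least squares estimate has a random limit at a unit root \cite{Basawa}, and it is consistent if the root tends to one more slowly than $1/n$ \cite{Park}. A general theory of random bootstrap limits is given in \cite{CG}. Kernel estimates for null recurrent and nearly integrated series are also well understood \cite{KT,WP}. The resampling schemes studied for such series either impose the random walk \cite{GKLT} or reuse regeneration blocks \cite{Fernandez}. We know of no result on the series which is generated by a nonparametric fit.

The linear theory gives little guidance here. For a random walk of length $n$, a drift of order $n^{-1/2}$ per step changes the limit process. A linear fit makes an error of this order. A kernel fit makes an error which exceeds $n^{-1/4}$ and oscillates rapidly in space. So the bootstrap series is a random walk in a rough random environment, and this environment has been produced by the observed path.

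The contribution of this paper is the scaling limit of that series. Suppose that the rescaled sample converges to a diffusion $Y$ on $[0,T]$ with local time $\ell_T$. We show that the rescaled bootstrap series converges to the diffusion with formal drift
\begin{align}\label{Eq:Formal}
\frac{\ell_T'(y)}{2\ell_T(y)}+\frac{\1{0<y<Y_T}-\1{Y_T<y<0}+\gamma}{\ell_T(y)} .
\end{align}
The true regression function does not appear in this expression. The constant $\gamma$ depends on the whole law of the innovations and vanishes if this law is symmetric. If the horizon $T$, which plays the role of $n(1-L)$, tends to infinity, however slowly, the true diffusion is recovered. It follows that the bootstrap of the kernel estimate is consistent exactly in this case. Hence the nonparametric procedure has the same threshold as the linear one. In contrast to the linear case, self-normalization restores consistency at the unit root.

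Several ingredients are classical. The likelihood for the drift of a scalar diffusion can be expressed through its local time and its endpoints, see \cite{PSZ}, and its formal maximizer is \eqref{Eq:Formal} with $\gamma=0$. Diffusions in a rough potential are defined through their scale function as in \cite{Brox}. We use a discrete Tanaka formula as in \cite{Perkins} and the corrector method of homogenization theory. The constant $\gamma$ is a correction of the Wong--Zakai type \cite{WZ}.

Section~\ref{Sec:Notation} describes the model and the algorithm. Section~\ref{Sec:Main} states the assumptions and the two theorems, which are proved in Section~\ref{Sec:Proofs}. The properties of the pilot estimate are derived in Appendix~\ref{App}.

\section{General notation and framework}\label{Sec:Notation}
For each $n$ we observe real random variables $X_0=0,X_1,\ldots,X_n$ which follow \eqref{Eq:Model} with
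\[
\Psi(y)=\Psi_n(y)=y+a^{-1}m(y/a),\qquad a=a_n\to\infty .
\]
The series moves on the spatial scale $a$ and on the time scale $a^2$. We set
\[
T_n=n/a^2,\qquad \Lambda=\Lambda_n=n/a .
\]
Thus $T_n$ is the length of the sample on its own time scale. The effective sample size $\Lambda$ is the order of the number of visits to a unit interval. If $m'$ is bounded between two negative constants, then $\Psi_n$ is a contraction with $1-L\asymp a^{-2}$, and $T_n\asymp n(1-L)$. The random walk corresponds to $m=0$ and $a=\sqrt n$.

For a function $k$ and $h>0$ put $k_h(y)=h^{-1}k(y/h)$. Given a kernel $K$, let
\[
N_h(y)=\sum_{t=0}^{n-1}K_h(X_t-y),\qquad \hat\Psi_h(y)=N_h(y)^{-1}\sum_{t=0}^{n-1}K_h(X_t-y)X_{t+1},
\]
where $0/0=0$. As in \cite{KF}, the pilot estimate uses an oversmoothing bandwidth $b$ and is replaced by the sample mean $\bar X_n$ where the data are sparse. Let $r_n\to\infty$, and let $\cU_n$ be the connected component of $\{y:N_b(y)>N_b(\bar X_n)/r_n\}$ which contains $\bar X_n$. Define
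\[
\hat\Psi_{n,b}(y)=\begin{cases}\hat\Psi_b(y)&\text{if }y\in\cU_n,\\ \bar X_n&\text{otherwise.}\end{cases}
\]
Let $\cI_n=\{1\le t\le n:X_{t-1}\in\cU_n\}$. For $t\in\cI_n$ put $\hat\eps_t=X_t-\hat\Psi_{n,b}(X_{t-1})$ and $\eps_t'=\hat\eps_t-\bar\eps$, where $\bar\eps$ is the average of these residuals. Denote the empirical distribution of the $\eps'_t$ by $\mu_n$. The probability that these objects are not defined will tend to zero.

\begin{algorithm}[Autoregression bootstrap]\
\begin{itemize}\setlength\itemsep{0em}
\item[(1)] Draw $\eps_1^*,\eps_2^*,\ldots$ independently from $\mu_n$.
\item[(2)] Set $X_0^*=X_0$ and $X_t^*=\hat\Psi_{n,b}(X^*_{t-1})+\eps_t^*$ for $t\ge1$.
\item[(3)] Compute $N_h^*$ and $\hat\Psi^*_h$ from $X_0^*,\ldots,X_n^*$ in the same way as $N_h$ and $\hat\Psi_h$.
\end{itemize}
\end{algorithm}

We write $\p^*$, $\E^*$ and $\cL^*$ for probability, expectation and law given the sample. The innovations have law $\mu$, density $f$ and characteristic function $\varphi$, and $Pg(y)=\E g(y+\eps_1)$. Fourier transforms are normalized by $g(y)=(2\pi)^{-1}\int\hat g(\omega)e^{i\omega y}\dd\omega$. The letters $c,C,\kappa$ denote positive constants which may change from line to line.

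\section{Asymptotic distribution}\label{Sec:Main}
The following conditions are assumed throughout.
\begin{itemize}
\item[(A1)] $K\in C^3(\R)$ is an even probability density which vanishes outside $[-1,1]$.
\item[(A2)] $m$ is Lipschitz continuous, $T_n\to T\in(0,\infty]$ and $T_n\le n^{1/4}$ for large $n$. If $T=\infty$, then $y\,m(y)\le C-cy^2$.
\item[(A3)] The $\eps_t$ are i.i.d.\ with mean $0$ and variance $1$, and $f$ is a Schwartz function.
\item[(A4)] $\Lambda^{-\alpha_1}\le b\le\Lambda^{-\alpha_0}$ for some $0<\alpha_0\le\alpha_1<1/7$, and $\Lambda^{-2/5}\le h\le C\Lambda^{-1/5}$. Moreover, $r_n\to\infty$ and $r_n^2=o(\log n)$.
\end{itemize}
The unit variance is only a normalization. Condition (A3) covers finite normal mixtures and smooth densities with compact support. Condition (A4) contains the usual orders $h\asymp\Lambda^{-1/5}$ and $b\asymp\Lambda^{-1/9}$. The bound on $T_n$ confines us to a neighborhood of the threshold. In it the standard error $(\Lambda b)^{-1/2}$ of the pilot exceeds the true drift $a^{-1}$ by a power of $n$. We do not treat faster mean reversion.

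We now construct the limit. Let $\mathrm dY_s=m(Y_s)\dd s+\mathrm dW_s$ with $Y_0=0$ and a Brownian motion $W$. Put
\begin{align}\label{Eq:Gamma}
\gamma=-\frac1\pi\int_0^\infty\frac{\omega\,\im\varphi(\omega)}{|1-\varphi(\omega)|^2}\dd\omega .
\end{align}
If $T<\infty$, let $\rho$ be the continuous density of the occupation measure $T^{-1}\int_0^T\1{Y_s\in\cdot\,}\dd s$, and let
\[
j(y)=T^{-1}\big(\1{0<y<Y_T}-\1{Y_T<y<0}+\gamma\big).
\]
If $T=\infty$, let $\rho\propto\exp(2\int_0^ym)$ be the stationary density of $Y$, and let $j=0$. In both cases put $\cD=\{\rho>0\}$ and $\bar Y=\int y\rho(y)\dd y$. Define the scale function $S$ on $\cD$ by $S(0)=0$ and
\begin{align}\label{Eq:Scale}
S'(y)=\frac{\rho(0)}{\rho(y)}\exp\Big(-2\int_0^y\frac{j}{\rho}\Big).
\end{align}
Given $(\rho,j)$, let $Y^*$ be the diffusion in $\cD$ which starts at $0$ and for which $S(Y^*)$ is a continuous local martingale with bracket $\int S'(Y_s^*)^2\dd s$. Its law is unique, since $S(Y^*)$ is an explicit time change of a Brownian motion. Whenever $Y^*$ reaches an endpoint of $\cD$, it is restarted at $\bar Y$.

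If $T=\infty$, then $Y^*$ has the law of $Y$. If $T<\infty$, then $\cD$ is the interior of the range of $Y$ and the formal drift of $Y^*$ is \eqref{Eq:Formal}. By Lemma~\ref{L:Boundary}, restarts then occur at the right endpoint if $\gamma>0$, at the left endpoint if $\gamma<0$, and not at all if $\gamma=0$.

\begin{theorem}[Limit of the bootstrap series]\label{T:Path}
Let $Y_n^*(s)=a^{-1}X^*_{\lfloor a^2s\rfloor}$, considered in the Skorokhod space $D[0,\infty)$.
\begin{itemize}\setlength\itemsep{0em}
\item[(i)] If $T<\infty$, the random probability measure $\cL^*(Y_n^*)$ converges in distribution to $\cL(Y^*\,|\,Y)$, jointly with the convergence of $(a^{-1}X_{\lfloor ns/T\rfloor})_{s\le T}$ to $(Y_s)_{s\le T}$.
\item[(ii)] If $T=\infty$, then $\cL^*(Y_n^*)\Rightarrow\cL(Y)$ in probability.
\end{itemize}
\end{theorem}

So on a finite horizon the bootstrap series is attracted to the places where the observed path happened to spend its time. Moreover, it obeys no invariance principle: innovation laws with the same variance can give different limits. For instance, $\varphi(\omega)=e^{-\omega^2/2}-i\eta\omega^3e^{-\omega^2/4}$ satisfies (A3) for small $\eta>0$ and has $\gamma>0$.

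For the second theorem fix $x\in\R$ and put
\begin{gather*}
D_n=\sqrt{\Lambda h}\,\big(\hat\Psi_h(x)-\Psi_n(x)\big),\qquad D_n^*=\sqrt{\Lambda h}\,\big(\hat\Psi^*_h(x)-\hat\Psi_{n,b}(x)\big),\\
\mathsf d_n=\sup_{z\in\R}\big|\p^*(D_n^*\le z)-\p(D_n\le z)\big|.
\end{gather*}
Let $\zeta$ be an $N(0,\int K^2)$ variable which is independent of $(Y,Y^*)$. For $T<\infty$, let $\rho^*$ be defined from $Y^*$ as $\rho$ is from $Y$.

\begin{theorem}[Range of validity]\label{T:Valid}\
\begin{itemize}\setlength\itemsep{0em}
\item[(i)] If $T=\infty$, then $\cL(D_n)$ and, in probability, $\cL^*(D_n^*)$ converge to $\cL(\zeta/\sqrt{\rho(0)})$. Hence $\mathsf d_n\to0$ in probability.
\item[(ii)] If $T<\infty$, then $D_n\Rightarrow\zeta/\sqrt{\rho(0)}$, whereas $\cL^*(D_n^*)$ converges in distribution to $\cL(\zeta/\sqrt{\rho^*(0)}\,|\,Y)$. For every $m$, every $f$ and every $\eta>0$,
\[
\liminf_{n\to\infty}\p(\mathsf d_n>1/2-\eta)>0 .
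\]
\item[(iii)] For every $T\in(0,\infty]$, the laws
\[
\cL\Big(\sqrt{hN_h(x)}\big(\hat\Psi_h(x)-\Psi_n(x)\big)\Big)\quad\text{and}\quad\cL^*\Big(\sqrt{hN^*_h(x)}\big(\hat\Psi^*_h(x)-\hat\Psi_{n,b}(x)\big)\Big)
\]
both converge to $\cL(\zeta)$, the second one in probability.
\end{itemize}
\end{theorem}

Part (iii) yields asymptotically exact bootstrap intervals for $\Psi_n(x)$ without a prior decision between mean reversion and a unit root.

Both theorems apply to a persistent component of a functional series. Suppose that \eqref{Eq:Model} holds in a Hilbert space, that $\langle\Psi(y),e\rangle=\Psi_n(\langle y,e\rangle)$, and that the kernel weights use the semimetric $|\langle y-y',e\rangle|$. Then the $e$-coordinate of the bootstrap curves is exactly the series studied here. Weights based on the full norm are not covered.

\section{Technical results}\label{Sec:Proofs}
Put $\delta=(\Lambda b)^{-1/2}$ and $R=\Lambda^{1/5}$. Conditions (A2) and (A4) give $c\le T_n\le\Lambda^{2/5}$, $\Lambda^{3/5}\le a\le C\Lambda$ and $a^{-1}\le\delta\le\Lambda^{-3/7}$. Consequently,
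\begin{align}\label{Eq:Rates}
\frac{T_n}b\le\Lambda\delta,\qquad a\delta^2\le\frac Cb,\qquad b+\frac\delta{b^3}+\frac{R\delta}b+\frac1{Rb}+\frac\delta h+\frac hb=O(n^{-\kappa}).
\end{align}
We write $\xi_n\lesssim\xi_n'$ if $|\xi_n|\le n^{o_p(1)}\xi'_n$. Such factors are absorbed by the powers of $n$ in \eqref{Eq:Rates}.

The function $\omega^2/(1-\varphi(\omega))$ is smooth, equals $2$ at the origin and has polynomially bounded derivatives. So we can define a real Schwartz function $p$ with $\int p=1$, a potential kernel $G$ and a rapidly decreasing Lipschitz function $q$ by
\[
\hat p(\omega)=\frac{\omega^2\varphi(\omega)}{2(1-\varphi(\omega))},\qquad G'=p*\sgn,\quad G(0)=0,\qquad q(y)=\frac12\int p(z)\big(G'(y+z)-G'(y)\big)\dd z .
\]
By Lemma~\ref{L:Potential}, $(P-I)(G*g)=Pg$ for every bounded $g$ with compact support.

Let $|\cdot|_b=K_b*|\cdot|$ and $\sigma_b=K_b*\sgn$. We use the following versions of the local time and of the net number of upcrossings of the sample:
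\begin{align*}
\ell(y)&=|X_n-y|_b-|X_0-y|_b-\sum_{t<n}\sigma_b(X_t-y)(X_{t+1}-X_t),\\
j_n(y)&=\tfrac12\big(\sigma_b(X_n-y)-\sigma_b(X_0-y)\big).
\end{align*}
Let $\cU_n^+$ be the closed $R$-neighborhood of $\cU_n$. Choose a cutoff $\chi$ with uniformly bounded first and second derivatives which equals $1$ within distance $R/2$ of $\cU_n$ and vanishes outside $\cU_n^+$. The estimated drift is $d(y)=\chi(y)(\hat\Psi_b(y)-y)$. The next proposition, which is proved in the appendix, contains all that we need to know about the sample.

\begin{proposition}[The environment]\label{P:Env}\
\begin{itemize}\setlength\itemsep{0em}
\item[(i)] $\Lambda^{-1}\ell(a\,\cdot)\to\rho$ locally uniformly, the empirical distribution of the $X_t/a$ tends to $\rho(y)\dd y$, and $\bar X_n/a\to\bar Y$. This holds in distribution, jointly with the rescaled sample, if $T<\infty$, and in probability if $T=\infty$. Moreover, $X_n/a$ is tight and $\sup_{|y|\le n}|\ell(y)-N_b(y)|\lesssim\Lambda\delta$.
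\item[(ii)] $|\cU_n^+|\lesssim a$ and $\int_{\cU_n^+}1/\ell=o_p(\log n)$. Uniformly on $\cU_n^+$ we have $\Lambda\lesssim\ell\lesssim\Lambda$. Also $\|d^{(i)}\|_\infty\lesssim\delta b^{-i}$ for $i=0,1,2$.
\item[(iii)] Uniformly in $y\in\cU_n^+$,
\[
\int_0^yd=\frac12\log\frac{\ell(y)}{\ell(0)}+\int_0^y\frac{j_n}\ell+o_p(1),\qquad\int_0^yd\cdot(q*d)=\frac\gamma2\int_0^y\frac1\ell+o_p(1).
\]
\item[(iv)] $\max_t|\eps'_t|\lesssim1$, the Kolmogorov distance between $\mu_n$ and $\mu$ is $\lesssim\delta$, and
\[
\sup\Big\{\Big|\int g\dd(\mu_n-\mu)\Big|:\|g''\|_\infty\le1\Big\}\lesssim(ab)^{-1}.
\]
\end{itemize}
\end{proposition}

By passing to subsequences and using Skorokhod's representation, we may assume that all these statements hold almost surely and that $X_n/a$ converges. \emph{In the rest of this section we fix such a realization of the samples.} Constants may depend on it. By (i), $\cU_n/a$ eventually contains any given compact subset of $\cD$. If $T<\infty$, its endpoints converge to those of $\cD$, because $\cU_n$ lies within distance $b$ of the range of the sample.

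We study the Markov chain $Z_t=\hat\Psi_{n,b}(X_t^*)$, with the filtration $(\cF_t^*)$ of the bootstrap series. Note that $X^*_{t+1}-Z_t\lesssim1$. Put $\tilde Z_t=X_t^*+d(X_t^*)$. If $X_t^*\in\cU_n$, then $Z_t=\tilde Z_t$. Otherwise $Z_t=\bar X_n$, and we speak of a restart. The central step is a change of scale which removes the large drift $d$.

\begin{lemma}[An almost harmonic function]\label{L:Harmonic}
There is an increasing function $v$ with $v(0)=0$ whose derivative $u$ satisfies $u(0)=1$, $u+1/u\lesssim1$ and $u'\lesssim\delta$ on $\R$, and
\begin{align}\label{Eq:u}
u(y)=(1+o(1))\frac{\ell(0)}{\ell(y)}\exp\Big(-2\int_0^y\frac{j_n+\gamma}\ell\Big)\quad\text{uniformly on }\cU_n^+ .
\end{align}
The increments $\Delta_t=v(\tilde Z_{t+1})-v(Z_t)$ satisfy, for large $n$,
\begin{align}\label{Eq:Step}
\big|\E^*[\Delta_t|\cF_t^*]\big|\le a^{-1}n^{-\kappa},\qquad|\Delta_t-u(Z_t)\eps^*_{t+1}|\le n^{-\kappa}.
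\end{align}
\end{lemma}

\begin{proof}
We solve the equation $u'=-2p*(du)$ to second order. Let $u=e^V$ with $V=V_1+V_2$, where $V_1(0)=V_2(0)=0$ and
\[
V_1'=-2p*d,\qquad V_2'(y)=2\int p(z)d(y-z)\big(V_1(y)-V_1(y-z)\big)\dd z .
\]
Then $V_1'\lesssim\delta$ and $V_2'\lesssim\delta^2$. By the definition of $q$,
\[
\int p(z)\big(V_1(y+z)-V_1(y)\big)\dd z=-2(q*d)(y).
\]
Integrating $V_1'$ and $V_2'$ and shifting the variable of integration by $z$, we obtain, uniformly on $\R$,
\[
V_1(y)+2\int_0^yd\lesssim\delta,\qquad V_2(y)+4\int_0^yd\cdot(q*d)\lesssim\delta^2 .
\]
Proposition~\ref{P:Env}(iii) now gives \eqref{Eq:u}. Since $d$ vanishes outside $\cU_n^+$, part (ii) gives $\|V\|_\infty=o(\log n)$, and the bounds on $u$ and $u'$ follow. Furthermore,
\[
e^{V(y-z)-V(y)}-1-V_1(y-z)+V_1(y)\lesssim\delta^2(1+z^2).
\]
Multiplying by $2u(y)p(z)d(y-z)$ and integrating over $z$ shows that $v''+2p*(du)\lesssim\delta^3$. Thus $v+G*(du)$ has a second derivative $\lesssim\delta^3$. As $\eps_1$ is centered,
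\[
(P-I)v+P(du)\lesssim\delta^3 .
\]
Fix $z$ and let $g(e)=v(z+e+d(z+e))$. Taylor's formula gives $g(e)-v(z+e)-(du)(z+e)\lesssim\delta^3$, so $\int g\dd\mu-v(z)\lesssim\delta^3$. Since $g''\lesssim\delta/b^2$, replacing $\mu$ by $\mu_n$ costs $\lesssim\delta/(ab^3)$. By \eqref{Eq:Rates}, both errors are at most $a^{-1}n^{-\kappa}$. The second bound in \eqref{Eq:Step} follows from $d\lesssim\delta$, $u'\lesssim\delta$ and $\eps^*_{t+1}\lesssim1$.
\end{proof}

\begin{lemma}\label{L:Inside}
Let $J\subset\cD$ be a compact interval and let $Z_0/a$ converge to an interior point $y$ of $J$. Then $Z_{\lfloor a^2\cdot\rfloor}/a$, stopped on leaving $J$, converges together with its exit time to the process $Y^*$ started at $y$ and stopped in the same way. The expected number of restarts before time $n$ is $O(T_n)$, and so is the expected number of crossings of $aJ$.
\end{lemma}

\begin{proof}
By \eqref{Eq:u} and $a/\Lambda=1/T_n$, we have $u(a\,\cdot)\to S'$ and $v(a\,\cdot)/a\to S$ locally uniformly on $\cD$. Consider $v(Z_t)/a$ while $Z_t/a$ stays in a compact neighborhood of $J$. By \eqref{Eq:Step}, its increments are uniformly small, with conditional mean $o(a^{-2})$ and conditional variance $a^{-2}(S'(Z_t/a)^2+o(1))$. The limiting martingale problem is one-dimensional with a continuous positive diffusion coefficient, so it is well posed. The convergence follows from the diffusion approximation in \cite[Theorem~7.4.1]{EK}. Exit times converge because the limit crosses a level as soon as it reaches it.

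In particular, a passage from $\bar X_n$ to the next restart, or from the middle of $aJ$ to an endpoint, lasts at least $ca^2$ steps with conditional probability at least $1/2$. The bounds on the expected numbers follow.
\end{proof}

Near the ends of $\cU_n$ the convergence of $\ell$ gives no information. The next estimate does not depend on the shape of $\ell$ there. We state it for the right end; the left end is symmetric. Fix $x_0<x_1$ in $\cD$, where $x_0$ exceeds $0$, $\bar Y$ and $\lim X_n/a$. Put
\[
\theta(y)=\int_{ax_0}^y1/\ell,\qquad s(\theta)=\int_0^\theta e^{-2\gamma\theta'}\dd\theta'.
\]

\begin{lemma}\label{L:Tail}
Start the chain at a point $z$ with $|z-ax_1|\le R$. Let $\tau$ be the first time of a restart or of a value $Z_t\le ax_0+R$. Then, for $x_2\ge x_0$,
\begin{align}\label{Eq:Tail}
\E^*\#\{t<\tau:Z_t\ge ax_2+R\}\le C\,s(\theta(z))\,n\Big(\int_{x_2}^\infty\rho+o(1)\Big)
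\end{align}
with an absolute constant $C$. If $T<\infty$ and $\gamma>0$, the probability that $\tau$ is not a restart is at most $e^{-2\gamma\theta(z)}+o(1)$.
\end{lemma}

\begin{proof}
Let $y_+=\max\cU_n^+$. On $[ax_0,y_+]$ we have $j_n=0$. So \eqref{Eq:u} reads $u=(1+o(1))C_n\,s'(\theta)/\ell$ for some $C_n>0$. The identity $s(\theta_+)-s(\theta)=s'(\theta)s(\theta_+-\theta)$ then gives
\begin{align}\label{Eq:Ratio}
\frac{v(y_+)-v(y)}{v(y_+)-v(ax_0)}\le(1+o(1))\,s'(\theta(y)).
\end{align}
Let $H$ vanish at $v(ax_0)$ and $v(y_+)$ and satisfy $H''(v(y))=-u(y)^{-2}\1{y\ge ax_2}$ in between. Then $H$ is concave and nonnegative, and $H'\lesssim a$. The Green function of the interval and \eqref{Eq:Ratio} yield
\[
H(v(z))\le\big(v(z)-v(ax_0)\big)\int_{ax_2}^{y_+}\frac{v(y_+)-v(y)}{v(y_+)-v(ax_0)}\frac{\mathrm dy}{u(y)}\le2s(\theta(z))\int_{ax_2}^{y_+}\ell ,
\]
where the integrals are zero if $ax_2>y_+$. Since $\ell\le2N_b$ on $\cU_n^+$, the last integral is at most $2n(\int_{x_2}^\infty\rho+o(1))$.

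Up to time $\tau$, the values $\tilde Z_t$ stay in $[ax_0,y_+]$. By \eqref{Eq:Step}, for $t<\tau$,
\[
\E^*[H(v(\tilde Z_{t+1}))|\cF_t^*]-H(v(Z_t))\le o(1)-\tfrac13\1{Z_t\ge ax_2+R}.
\]
For $x_2=x_0$ the indicator equals one, and optional stopping bounds $\E^*\tau$ by the right-hand side of \eqref{Eq:Tail}. For general $x_2$, this bound controls the sum of the $o(1)$ terms, which proves \eqref{Eq:Tail}.

If $T<\infty$ and $\gamma>0$, then $\E^*\tau=O(a^2)$. So the accumulated drift of the nonnegative process $v(y_+)-v(\tilde Z_t)$ up to $\tau$ has expectation $o(a)$. As $v(y_+)-v(ax_0)\ge ca$, the last claim follows from optional stopping and \eqref{Eq:Ratio}.
\end{proof}

\begin{lemma}\label{L:Macro}
$Z_{\lfloor a^2\cdot\rfloor}/a\Rightarrow Y^*$ in $D[0,\infty)$. If $T=\infty$, then also $n^{-1}\sum_{t<ns}g(Z_t/a)\to s\int g\rho$ in probability, for $s\in[0,1]$ and bounded continuous $g$.
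\end{lemma}

\begin{proof}
If $T=\infty$ or $\gamma=0$, then $Y^*$ stays in a compact subset of $\cD$ on bounded time intervals, and Lemma~\ref{L:Inside} suffices.

Let $T<\infty$ and $\gamma>0$; the case $\gamma<0$ is symmetric. Then $s(\theta)\le1/(2\gamma)$. First take $x_0$ close to $\sup\cD$. By \eqref{Eq:Tail}, $\E^*\tau/a^2$ is then small for large $n$, whatever $x_1$ is. Next take $x_1$ so close to $\sup\cD$ that $\lim\theta(ax_1)=T^{-1}\int_{x_0}^{x_1}1/\rho$ is large, which is possible by Lemma~\ref{L:Boundary}. So, with probability close to one, a chain which has reached $ax_1$ restarts after a short rescaled time and stays above $ax_0$ until then. Together with Lemma~\ref{L:Inside}, this shows that the first restart time and the path before it converge. The later cycles are i.i.d., start at $\bar X_n$ and converge for the same reason. Their limits have positive duration, so the concatenated paths converge.

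Now let $T=\infty$. Then $s(\theta(z))\,n=O(a^2)$ for fixed $x_0,x_1$. Every visit above $ax_2+R$, where $x_2\ge x_1$, belongs to an excursion as in Lemma~\ref{L:Tail}. The expected number of these excursions before time $n$ is $O(T_n)$. Hence
\[
\lim_{x_2\to\infty}\limsup_{n\to\infty}\,n^{-1}\E^*\#\{t<n:|Z_t|>ax_2\}=0 .
\]
Since $n/a^2\to\infty$, we may replace each $g(Z_t/a)$ in the sum by the average over the following $a^2s_0$ steps, for any fixed $s_0$. By Lemma~\ref{L:Inside} and the ergodicity of $Y$, this average is close to $\int g\rho$ in conditional mean absolute error if $s_0$ and then $n$ are large, uniformly over $|Z_t|\le ax_2$. This proves the second claim.
\end{proof}

We pass from the scale $a$ to the scale $1$. For $s\in[0,1]$, let $\lambda(s)=s\rho(0)$ if $T=\infty$. If $T<\infty$, let $\lambda(s)$ be the density at $0$ of $T^{-1}\int_0^{sT}\1{Y_r^*\in\cdot\,}\dd r$. It is continuous in $s$, and $\lambda(1)=\rho^*(0)>0$, because $S(Y^*)$ is a time-changed Brownian motion which starts at $0$.

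\begin{lemma}\label{L:Local}
$\E^*\sum_{t<n}(1+|Z_t|)^{-3}=O(\Lambda)$. For every Schwartz function $g$, the process $s\mapsto\Lambda^{-1}\sum_{t<ns}g(Z_t)$ converges to $(\int g)\lambda$, jointly with the convergence in Lemma~\ref{L:Macro}.
\end{lemma}

\begin{proof}
Write $\xi_t=v(Z_t)$ and $\cR_t(\vartheta)=\E^*[\int_0^{\Delta_t}(\Delta_t-r)\vartheta(\xi_t+r)\dd r\,|\,\cF^*_t]$. Choose $\eta_0$ such that $u$ is bounded above and below by constants where $|v|\le4\eta_0a$. Let $0<\eta\le\eta_0$ and $|y|\le\eta a$, and let $\vartheta$ be a Schwartz function. Define $\Theta$ by
\[
\Theta''=\vartheta(\cdot-y)-\Big(\int\vartheta\Big)K_{\eta a},\qquad\Theta'(-\infty)=0 .
\]
Then $|\Theta'|\le C$, the oscillation of $\Theta$ is at most $C\eta a$, and outside $[-2\eta a,2\eta a]$ the derivative $\Theta'$ is smaller than any power of $n$.

Expand $\Theta(\xi_k)-\Theta(\xi_0)$ into the jumps at restarts, a martingale, the terms $\Theta'(\xi_t)\E^*[\Delta_t|\cF_t^*]$ and the terms $\cR_t(\Theta'')$. Put $\nu^*=\E^*\#\{t<n:|\xi_t|\le3\eta a\}$. Using only that the drift is $O(1/a)$ on this set, we get
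\begin{align}\label{Eq:Ito}
\E^*\max_{k\le n}\Big|\sum_{t<k}\cR_t(\Theta'')\Big|\le C\big(\eta aT_n+\sqrt{\nu^*}+\nu^*/a\big)+o(1).
\end{align}
Moreover, by \eqref{Eq:Step},
\begin{align}\label{Eq:Bump}
\cR_t(K_{\eta a})=\tfrac12u(Z_t)^2K_{\eta a}(\xi_t)+o(1/a).
\end{align}
First let $\eta=\eta_0$ and let $\vartheta$ be the normal density. Then $\cR_t(\vartheta(\cdot-y))\ge c\1{|\xi_t-y|\le1}$. As $\nu^*\le n$, the two displays show that the expected number of visits to $[y-1,y+1]$ is $O(\Lambda)$, uniformly in $|y|\le\eta_0a$. This gives the first claim. It also gives $\nu^*\le C\eta n$ for $\eta\le\eta_0/3$, so that the right-hand side of \eqref{Eq:Ito} is at most $C\sqrt\eta\,\Lambda$.

Now let $y=0$ and $\hat\vartheta(\omega)=\omega^2\hat g(\omega)/(1-\varphi(\omega))$. Then $\int\vartheta=2\int g$, and by \eqref{Eq:Multiplier},
\[
\E\int_0^{\eps_1}(\eps_1-r)\vartheta(z+r)\dd r=g(z).
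\]
We claim that $\cR_t(\vartheta)=g(Z_t)+o(1)(1+|Z_t|)^{-3}$. For $|Z_t|\le n^{\kappa'}$ with small $\kappa'$, this follows from $u(0)=1$, $u'\lesssim\delta$, \eqref{Eq:Step} and Proposition~\ref{P:Env}(iv). For larger $|Z_t|$, both $\cR_t(\vartheta)$ and $g(Z_t)$ are smaller than any power of $n$. Hence
\[
\Lambda^{-1}\sum_{t<ns}g(Z_t)=\Big(\int g\Big)\,n^{-1}\sum_{t<ns}u(Z_t)^2K_\eta(\xi_t/a)
\]
up to an error whose maximum over $s$ has expectation at most $C\sqrt\eta+o(1)$. Let $n\to\infty$ with Lemma~\ref{L:Macro}, and then let $\eta\to0$. The functions $(S')^2K_\eta(S)$ form an approximate identity at $0$, which completes the proof.
\end{proof}

We are now in a position to prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{T:Path}]
Since $X^*_{t+1}-Z_t\lesssim1$, Lemma~\ref{L:Macro} gives $\cL^*(Y_n^*)\Rightarrow\cL(Y^*\,|\,\rho,j)$ for almost every realization in the Skorokhod representation. This implies both assertions.
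\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Valid}]
\emph{Kernel sums.} Let $k$ be Lipschitz continuous with support in $[-1,1]$. The total variation of $k_h$ is $O(1/h)$. So Proposition~\ref{P:Env}(iv) and Taylor's formula give
\[
\E^*[k_h(X^*_{t+1}-x)|\cF^*_t]=f(x-Z_t)\int k+hf'(x-Z_t)\int rk(r)\dd r+\frac{O(h^2+n^{o(1)}\delta/h)}{(1+|Z_t|)^3}.
\]
By Lemma~\ref{L:Local}, the centered sum has variance $O(\Lambda/h)$. Since $\int f'=0$, the same lemma yields, uniformly in $s$,
\begin{align}\label{Eq:KernelSum}
\Lambda^{-1}\sum_{t<ns}k_h(X_t^*-x)=\Big(\int k\Big)\Lambda^{-1}\sum_{t<ns}f(x-Z_t)+o_p(h)+O_p\big(n^{o(1)}\delta/h+(\Lambda h)^{-1/2}\big).
\end{align}
The right-hand side converges to $(\int k)\lambda(s)$. In particular, $N_h^*(x)/\Lambda\Rightarrow\lambda(1)$.

For $|X_t^*-x|\le h$ we have $\hat\Psi_{n,b}(X_t^*)-\hat\Psi_{n,b}(x)-(X_t^*-x)\lesssim\delta$. Apply \eqref{Eq:KernelSum} to $k(r)=rK(r)$. The contribution of these differences to $D_n^*$ is then $o_p(\sqrt{\Lambda h^5})+O_p(n^{o(1)}\sqrt{h/b}+h)=o_p(1)$. Therefore
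\[
D_n^*=\frac{M_n(1)}{N_h^*(x)/\Lambda}+o_p(1),\qquad M_n(s)=\sqrt{h/\Lambda}\sum_{t<ns}K_h(X_t^*-x)\eps^*_{t+1}.
\]

\emph{The martingale.} The jumps of $M_n$ are $\lesssim(\Lambda h)^{-1/2}$. By \eqref{Eq:KernelSum} with $k=K^2$, its bracket converges to $(\int K^2)\lambda$. If $T=\infty$, the martingale central limit theorem gives $M_n(1)\Rightarrow\zeta\sqrt{\lambda(1)}$.

Let $T<\infty$. Then $(Y_n^*,M_n(\cdot/T_n\wedge1))$ is tight. Let $(Y^*,M)$ be a limit point. All martingale relations used above hold in the one filtration $(\cF_t^*)$, so they pass to the filtration generated by $(Y^*,M)$. Thus $M$ is a continuous local martingale with bracket $(\int K^2)\lambda(\cdot/T\wedge1)$. Adding up the increments of $S(Y^*)$ over successive cycles gives a second continuous local martingale $M'$. The bracket of $M$ is singular and that of $M'$ is absolutely continuous, so $\langle M,M'\rangle=0$ by the Kunita--Watanabe inequality.

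By Knight's theorem \cite[Chapter~V]{RY}, orthogonal continuous local martingales are time changes of independent Brownian motions. The process $Y^*$, and with it $\lambda$, is a function of the Brownian motion which belongs to $M'$. Hence in both cases
\[
\big(N_h^*(x)/\Lambda,\;D_n^*\big)\Rightarrow\big(\lambda(1),\;\zeta/\sqrt{\lambda(1)}\big).
\]

\emph{The original series.} Put $Z_t=\Psi_n(X_t)$ and $v(y)=y$. There are no restarts, and the innovations can be truncated at $n^{o(1)}$ at negligible cost. The drift is $O(1/a)$ for $|Z_t|\le a$, which is all that \eqref{Eq:Ito} requires. Proposition~\ref{P:Env}(i) replaces Lemma~\ref{L:Macro}. So the proof of Lemma~\ref{L:Local} and the two preceding steps apply, with $W$ in place of $M'$. They give
\[
\big(N_h(x)/\Lambda,\;D_n\big)\Rightarrow\big(\rho(0),\;\zeta/\sqrt{\rho(0)}\big).
\]
All limit laws are continuous. This proves (i), (iii) and the limits in (ii). By P\'olya's theorem, $\mathsf d_n$ converges in distribution to the Kolmogorov distance between the two limit laws.

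\emph{Inconsistency.} Fix $T<\infty$. The map from the path of $Y$ to $\cL(\rho^*(0)\,|\,Y)$ does not involve $m$. By Girsanov's theorem, the laws of $(Y_s)_{s\le T}$ for different $m$ are equivalent. We claim that for all $A,\eta>0$ the event
\begin{align}\label{Eq:Event}
\big\{\p(\rho^*(0)>A\,|\,Y)>1-\eta\big\}
\end{align}
has positive probability. It is enough to show this for one drift.

Take $m(y)=-y$ and the horizon $kT$. As $k\to\infty$, the conditional law of $\rho^*(0)$ tends in probability to the point mass at $\pi^{-1/2}$, the stationary density at $0$. Otherwise a diagonal argument would give sample sizes $n_k$ with $T_{n_k}=kT\le n_k^{1/4}$ along which $N_h^*(x)/\Lambda$ does not tend to $\pi^{-1/2}$, contrary to the case $T=\infty$. Replacing $a$ by $\sqrt k\,a$ describes the same series by the drift $-ky$ and the horizon $T$, and it multiplies $N_h^*(x)/\Lambda$ by $\sqrt k$. So \eqref{Eq:Event} has positive probability for the drift $-ky$ if $k$ is large.

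For large $A$ and small $\eta$, the bootstrap limit law puts almost all of its mass close to $0$ on the event \eqref{Eq:Event}. The limit law of $D_n$ is fixed, continuous and symmetric. So the distance between the two exceeds any given number below $1/2$.
\end{proof}

\appendix
\section{Appendix}\label{App}

\begin{lemma}\label{L:Boundary}
Let $T<\infty$. Almost surely $\cD=(\min_{s\le T}Y_s,\max_{s\le T}Y_s)$, this interval contains $0$, $Y_T$ and $\bar Y$, and $\int1/\rho$ diverges at both endpoints. The process $Y^*$ reaches the right endpoint in finite time if $\gamma>0$ and never if $\gamma\le0$. The symmetric statement holds at the left endpoint.
\end{lemma}

\begin{proof}
By Girsanov's theorem and scaling, we may take for $Y$ a Brownian motion stopped at an independent exponential time. By Ray's theorem \cite{Ray}, its local time is positive exactly in the interior of the range. Beyond the starting and the terminal point it solves, as a process in the space variable, $\mathrm dQ=2\sqrt Q\dd B-cQ\dd y$ until it hits $0$. By It\^o's formula, $\log Q$ stays finite as long as $\int1/Q$ does. This proves the divergence.

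Near the right endpoint, $S$ is an increasing affine function of $\int_0^\theta e^{-2\gamma\theta'}\dd\theta'$, where $\theta=T^{-1}\int^y1/\rho\to\infty$. So $S$ is unbounded if $\gamma\le0$. If $\gamma>0$, then $S$ is bounded there and $(S(\sup\cD)-S)/S'=T\rho/(2\gamma)$ is integrable. Feller's test gives the claim.
\end{proof}

\begin{lemma}\label{L:Potential}
$(P-I)G(y)=f(-y)$, $q(0)=\gamma/2$ and $\E[\eps_1G(\eps_1)]=0$.
\end{lemma}

\begin{proof}
We have $(P-I)G(y)=\E\int_0^{\eps_1}(\eps_1-r)G''(y+r)\dd r$, $G''=2p$ and
\begin{align}\label{Eq:Multiplier}
\E\int_0^{\eps_1}(\eps_1-r)e^{i\omega r}\dd r=\frac{1-\varphi(\omega)}{\omega^2}.
\end{align}
So $(P-I)G$ has the Fourier transform $\varphi$, which is the first claim.

For a real Schwartz function $g$ we have $\int g\sgn=-\frac2\pi\int_0^\infty\omega^{-1}\im\hat g(\omega)\dd\omega$. Hence $-G'(0)=\int p\sgn=\gamma$. Since $\int pG'=\frac14[(G')^2]_{-\infty}^\infty=0$, we get $q(0)=\gamma/2$.

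The function $y\mapsto\E[\eps_1G(y+\eps_1)]$ tends to $\pm1$ at $\pm\infty$. Its derivative is $2g$, where $\hat g(\omega)=-\hat p(\omega)\varphi'(\omega)/\omega$. So its value at $0$ is
\[
-\int g\sgn=-\frac1\pi\im\int_0^\infty\frac{\varphi\varphi'}{1-\varphi}=\frac1\pi\im\big[\varphi+\log(1-\varphi)\big]_{0+}^\infty=0 ,
\]
because $1-\varphi$ has positive real part and its argument tends to $0$ at both ends.
\end{proof}

In the rest of the appendix, $\xi_n\prec\xi'_n$ means that $\p(|\xi_n|>n^\eta\xi'_n)=O(n^{-D})$ for all $\eta,D>0$, uniformly in any parameters. This relation is stable under maxima over polynomially many parameters and implies $\lesssim$. All variables to which we apply it have polynomially bounded moments. So it is equivalent to the corresponding bounds on all $L^r$-norms. In particular, by Burkholder's inequality, a martingale whose quadratic variation is $\prec\xi'_n$ has a maximum which is $\prec\sqrt{\xi_n'}$.

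Let $(\cF_t)$ be the filtration of the sample. Put $m_t=a^{-1}m(X_t/a)$ and $\nu(I)=\#\{t<n:X_t\in I\}$.

\begin{lemma}\label{L:Visits}
For every $r\ge2$ and every interval $I$ we have $\max_{t\le n}\|X_t/a\|_r\le C_r$ and $\|\nu(I)\|_r\le C_r(1+\Lambda|I|)$. In particular, $m_t\prec1/a$.
\end{lemma}

\begin{proof}
For even $r$, expanding the power shows that $e_t=\E(X_t/a)^r$ satisfies $e_{t+1}-e_t\le Ca^{-2}(1+e_t)$. If $T=\infty$, it even satisfies $e_{t+1}-e_t\le a^{-2}(C-ce_t)$. This gives the first bound.

For $H(z)=(1+(z-y)^2)^{1/2}$ we have $(P-I)H(z)\ge c(1+|z-y|)^{-3}$. As $H$ is $1$-Lipschitz, the Doob decomposition of $H(X_t)$ gives
\[
\Big\|\sum_{t<n}(1+|\Psi_n(X_t)-y|)^{-3}\Big\|_r\le C_r(a+n/a+\sqrt n)\le C_r\Lambda .
\]
If $y\in I$ and $|I|\le1$, then $\p(X_{t+1}\in I|\cF_t)\le C|I|(1+|\Psi_n(X_t)-y|)^{-3}$. The second bound follows from the Burkholder--Rosenthal inequality, and for longer intervals by summation.
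\end{proof}

Put $w(z)=b^{-1}\1{|z|\le b}+(1+|z|)^{-3}$. We call a function $\psi=\psi_n$ \emph{admissible} if $\E\psi(z,\eps_1)=0$, if
\[
|\psi(z,e)|\le C(1+|e|)^C\big(w(z)+w(z+e)\big),
\]
and if $\psi$ is Lipschitz in $z$ with constant $n^C(1+|e|)^C$. We then set
\[
M_\psi^k(y)=\sum_{t<k}\psi(X_t-y,\eps_{t+1}),\qquad M_\psi=M_\psi^n,\qquad\langle\psi,\tilde\psi\rangle=\int\E[\psi\tilde\psi](z,\eps_1)\dd z .
\]

\begin{lemma}\label{L:Fields}
Let $\psi,\tilde\psi$ be admissible. Then $\max_{k\le n}\sup_{|y|\le n}|M_\psi^k(y)|\prec\Lambda\delta$. For intervals $I\subset[-n,n]$ of length $R$,
\[
\int_IM_\psi M_{\tilde\psi}-\langle\psi,\tilde\psi\rangle\,\nu(I)\prec\Lambda\sqrt{R/b}.
\]
\end{lemma}

\begin{proof}
We have $\eps_t\prec1$ and $X_t+\eps_{t+1}-X_{t+1}\prec1/a$, which is much smaller than $b$. By Lemma~\ref{L:Visits}, the quadratic variation of $M_\psi(y)$ is therefore $\prec\Lambda/b=(\Lambda\delta)^2$. A grid with polynomially small mesh gives the uniformity in $y$.

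Write $\psi_t(y)=\psi(X_t-y,\eps_{t+1})$. Then
\[
\int_IM_\psi M_{\tilde\psi}=\sum_{t<n}\int_I\big(M^t_\psi\tilde\psi_t+M^t_{\tilde\psi}\psi_t\big)+\sum_{t<n}\int_I\psi_t\tilde\psi_t .
\]
The terms of the first sum are martingale differences. Up to a factor $\prec1$, they are bounded by $\Lambda\delta(1+\dist(X_t,I))^{-2}$. So this sum is $\prec\Lambda\delta\sqrt{\Lambda R}=\Lambda\sqrt{R/b}$.

In the same sense, the terms of the second sum are bounded by $b^{-1}(1+\dist(X_t,I))^{-2}$. Replacing them by their conditional means costs $\prec\sqrt{\Lambda R}/b$. These means equal
\[
\langle\psi,\tilde\psi\rangle\1{X_t\in I}+O\big(b^{-1}(1+\dist(X_t,\partial I))^{-2}\big),
\]
and the errors add up to $\prec\Lambda/b$. As $1/b\le R\le\Lambda$, the claim follows.
\end{proof}

For a Lipschitz function $k$ with support in $[-1,1]$, put $N[k](y)=\sum_{t<n}k_b(X_t-y)$ and
\[
\Gamma_k=k_b*G-k_b,\qquad\psi_k(z,e)=\Gamma_k(z+e)-P\Gamma_k(z)-\Big(\int k\Big)e\,\sigma_b(z).
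\]

\begin{lemma}\label{L:Tanaka}
The function $\psi_k$ is admissible. Uniformly in $|y|\le n$,
\[
\Big(\int k\Big)\ell-N[k]-M_{\psi_k}\prec T_n/b,\qquad\text{and hence}\qquad N[k]-\Big(\int k\Big)\ell\prec\Lambda\delta .
\]
\end{lemma}

\begin{proof}
Since $G'-\sgn$ decreases rapidly,
\begin{align}\label{Eq:Spike}
|\psi_k(z,e)+k_b(z+e)|\le C(1+|e|)^C(1+|z|)^{-3},
\end{align}
so $\psi_k$ is admissible. Lemma~\ref{L:Potential} gives $(P-I)\Gamma_k=k_b$. Summing this identity along the sample yields
\[
\Big(\int k\Big)\ell(y)-N[k](y)=\Big[\Big(\int k\Big)|X_t-y|_b-\Gamma_k(X_t-y)\Big]_{t=0}^{t=n}+\sum_{t<n}\psi_k(X_t-y,\eps_{t+1}+m_t).
\]
The first term is $O(1/b)$. The derivative $\partial_e\psi_k(z,e)$ is bounded by $Cb^{-2}\1{|z+e|\le b}$ plus the right-hand side of \eqref{Eq:Spike}. So dropping the $m_t$ costs $\prec\Lambda/(ab)=T_n/b$. The last bound follows from Lemma~\ref{L:Fields} and \eqref{Eq:Rates}.
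\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:Env}]
Let $k(r)=rK(r)$ throughout this proof. Then $\hat\Psi_b(y)-y=(A+B)(y)/N_b(y)$, where
\[
A(y)=\sum_{t<n}K_b(X_t-y)(X_{t+1}-X_t),\qquad B=bN[k].
\]
Differentiating the definition of $\ell$ gives the exact identity
\begin{align}\label{Eq:Key}
A=\tfrac12\ell'+j_n .
\end{align}
Let $\psi_0(z,e)=eK_b(z)$ and $\psi_1=\psi_0-b\psi_k$. By Lemmas~\ref{L:Visits}--\ref{L:Tanaka}, uniformly in $|y|\le n$,
\begin{align}\label{Eq:Decomp}
A+B-M_{\psi_1}\prec T_n,\qquad\ell-N_b-M_{\psi_K}\prec T_n/b .
\end{align}
The same lemmas, applied to the derivatives of $K$ and $k$, give for $i=0,1,2$
\begin{align}\label{Eq:Sizes}
|A^{(i)}|+|B^{(i)}|\prec\Lambda\delta b^{-i},\qquad N_b^{(i)}\prec\Lambda b^{-i},\qquad|\ell'|+|\ell-N_b|\prec\Lambda\delta .
\end{align}

\emph{Part (i).} The sequence $X_t/a$ is an Euler scheme for $Y$ with step $a^{-2}$, so it converges to $Y$ on bounded time intervals. Let $T=\infty$ and $g\in C_c^\infty$. The Doob decomposition of $g(X_t/a)$ shows that $n^{-1}\sum_{t<n}(g''/2+mg')(X_t/a)\to0$ in probability. By Lemma~\ref{L:Visits}, the empirical distributions are tight with bounded moments. Their limit points annihilate the generator of $Y$, so they equal $\rho(y)\dd y$ by \cite[Theorem~4.9.17]{EK}. In both cases the means converge as well.

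Let $y,y'$ lie in a compact set and $|y-y'|\ge1/a$. The definition of $\ell$, the Burkholder--Rosenthal inequality and Lemma~\ref{L:Visits} give
\[
\|\ell(ay)-\ell(ay')\|_r\le C_r\Lambda|y-y'|^{1/2},\qquad\|\ell(0)\|_r\le C_r\Lambda .
\]
Shorter increments are controlled by \eqref{Eq:Sizes}. So $\Lambda^{-1}\ell(a\,\cdot)$ is tight for locally uniform convergence by Kolmogorov's criterion. It is uniformly close to $\Lambda^{-1}N_b(a\,\cdot)$, which is a smoothed density of the empirical distribution. This identifies the limit.

\emph{Part (ii).} By (i), $N_b(\bar X_n)/\Lambda$ converges to $\rho(\bar Y)>0$, and $0\in\cU_n$ with probability tending to one. Since $\int N_b=n$, we have $|\cU_n^+|=O_p(ar_n)$. By \eqref{Eq:Sizes}, $\ell$ changes by $\lesssim\Lambda R\delta$ over a distance $R$. So $1/\ell$ and $1/N_b$ are $O_p(r_n/\Lambda)$ on $\cU_n^+$, and
\[
\int_{\cU_n^+}1/\ell=O_p(r_n^2/T_n)=o_p(\log n).
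\]
The remaining bounds follow from \eqref{Eq:Sizes}.

\emph{Part (iii).} We first show that for admissible functions with $\langle\psi,\tilde\psi\rangle=O(1)$,
\begin{align}\label{Eq:Quadratic}
\sup_{y\in\cU_n^+}\Big|\int_0^y\frac{M_\psi M_{\tilde\psi}}{\ell^2}-\langle\psi,\tilde\psi\rangle\int_0^y\frac1\ell\Big|=o_p(1).
\end{align}
Split the range of integration into $\lesssim a/R$ blocks $I=[iR,(i+1)R)$. An incomplete block contributes $\lesssim R\delta^2$. On each block the relative oscillation of $\ell$ is $\lesssim R\delta$. So freezing the weight $\ell^{-2}$ on all blocks costs $\lesssim a\delta^2R\delta\le CR\delta/b$. Moreover, $\nu(I)-\int_I\ell\prec\Lambda b+\Lambda R\delta$. By Lemma~\ref{L:Fields}, the remaining error is $\lesssim(a/R)\Lambda^{-1}\sqrt{R/b}\le C(Rb)^{-1/2}$. All these terms vanish by \eqref{Eq:Rates}.

The cutoff $\chi$ changes the integrals in (iii) by $\lesssim R\delta$ and can be ignored. On $\cU_n^+$ we have
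\[
\frac{A+B}{N_b}-\frac A\ell-\frac B\ell-\frac{M_{\psi_1}M_{\psi_K}}{\ell^2}\lesssim\delta^3+\frac\delta{ab}
\]
by \eqref{Eq:Decomp}. The integral of this error is $\lesssim\delta/b$. By \eqref{Eq:Key}, the integral of $A/\ell$ is the asserted main term.

Next, $B=b^2N[\tilde K]'$ with $\tilde K(r)=\int_r^\infty k$. Write $N[\tilde K]=(\int\tilde K)\ell+E$, where $E\prec\Lambda\delta$ by Lemma~\ref{L:Tanaka}. Integrating $E'/\ell$ by parts gives $\int_0^yB/\ell\lesssim b^2(1+a\delta^2)\le Cb$.

For the quadratic term we compute the constant in \eqref{Eq:Quadratic}. We have $\int K_b\sigma_b=0$, and $\E[\eps_1K_b(z+\eps_1)]=O(b)$ for $|z|\le b$. So Lemma~\ref{L:Potential} gives
\[
\langle\psi_0,\psi_K\rangle=\int K_b(z)\big(\E[\eps_1\Gamma_K(z+\eps_1)]-\sigma_b(z)\big)\dd z=\E[\eps_1G(\eps_1)]+O(b)=O(b).
\]
By \eqref{Eq:Spike}, $\langle\psi_k,\psi_K\rangle=\int k_bK_b+O(1)=O(1)$, because $kK$ is odd. Hence $\langle\psi_1,\psi_K\rangle=O(b)$, and the first formula in (iii) follows.

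For the second formula, note that $q*M_{\psi_1}=M_{\psi_2}$ with $\psi_2(z,e)=\int q(r)\psi_1(z+r,e)\dd r$. This function is admissible and is bounded by the right-hand side of \eqref{Eq:Spike}. By \eqref{Eq:Decomp} and \eqref{Eq:Sizes},
\[
d\cdot(q*d)-M_{\psi_1}M_{\psi_2}/\ell^2\lesssim\delta^3+\delta/a\qquad\text{on }\cU_n .
\]
Since $\int|\psi_k(z,e)|\dd z\le C(1+|e|)^C$, we have
\[
\langle\psi_1,\psi_2\rangle=\iint K_b(z)q(r)K_b(z+r)\dd r\dd z+O(b)=q(0)+O(b)=\gamma/2+O(b).
\]
A second application of \eqref{Eq:Quadratic} completes the proof of (iii).

\emph{Part (iv).} For an interval $I$ put
\[
\Pi(I,z)=\sum_{t<n}\1{X_t\in I}\big(\1{\eps_{t+1}\le z}-\p(\eps_1\le z)\big).
\]
By Lemma~\ref{L:Visits}, $\Pi(I,z)\prec(1+\Lambda|I|)^{1/2}$. This bound holds simultaneously for all $I\subset[-n,n]$ and all $z$, because a cell of a grid with mesh $n^{-2}$ contains $\prec1$ of the $X_t$ and of the $\eps_t$. As $\eps_t\prec1$, the same simultaneous bound holds for $\int(1+|z|)|\Pi(I,z)|\dd z$.

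By (i), $|\cI_n|/n\to1$ in probability. For $t\in\cI_n$ we have $\eps_t'=\eps_t-e_n(X_{t-1})$, where $e_n=\hat\Psi_b-\Psi_n+\bar\eps$. The bound on $\Pi(\cU_n,\cdot)$ gives
\[
\sum_{t\in\cI_n}e_n(X_{t-1})=\sum_{t\in\cI_n}\eps_t\lesssim\sqrt n .
\]
Hence $e_n\lesssim\delta$ and $e_n'\lesssim\delta/b$ on $\cU_n$. The first two assertions follow, since $f$ is bounded.

Both $\mu_n$ and $\mu$ are centered. So for the last assertion we may assume that $g(0)=g'(0)=0$ and $|g''|\le1$. Then
\[
g(\eps_t')-g(\eps_t)+e_n(X_{t-1})g'(\eps_t)\lesssim\delta^2,\qquad\sum_{t\in\cI_n}\big(g(\eps_t)-\E g(\eps_1)\big)=-\int g'(z)\Pi(\cU_n,z)\dd z\lesssim\sqrt n .
\]
Centering $g'(\eps_t)$ in the sum of the first order terms costs $\lesssim\sqrt n$. It remains to bound
\[
\sum_{t\in\cI_n}e_n(X_{t-1})\big(g'(\eps_t)-\E g'(\eps_1)\big).
\]
Split $\cU_n$ into $\lesssim a/b$ intervals of length at most $b$. On each of them, the supremum and the variation of $e_n$ are $\lesssim\delta$. By summation by parts in the space variable, each interval contributes
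\[
\lesssim\delta\sup_{|I|\le b}\int|\Pi(I,z)|\dd z\lesssim\delta\sqrt{\Lambda b}=1 .
\]
Altogether, $\int g\dd(\mu_n-\mu)\lesssim\delta^2+n^{-1/2}+a/(nb)\le C/(ab)$, uniformly in $g$.
\end{proof}

\end{document}
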